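\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\dfn}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title[The maximal eigenvalue density]{The maximal eigenvalue density of random matrices with continuous complex diagonal entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 15B52}


\begin{abstract}
Suppose that every diagonal entry of an $n\times n$ random matrix $T$ is independent of the remaining entries and has a density bounded by $b$ on the complex plane. We prove that for any deterministic matrix $A$ and any Borel set $B\subset\CC$ of area $|B|$,
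$$
\E\,\#\big\{\text{eigenvalues of $A+T$ in $B$}\big\}\le 33\,b\,n^{3/2}\,|B|.
$$
No moment, smoothness or normality assumption is needed. The bound is optimal up to the value of the constant, already when $A$ is a multiple of a permutation matrix.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that all we know about a random matrix is that its diagonal entries are independent and have bounded densities. How likely is it to have an eigenvalue close to a given point? For an $n\times n$ matrix $M$, let $N_M(B)$ be the number of eigenvalues of $M$ in the set $B$, counted with algebraic multiplicity, and let
$$
\lambda_*(M)\dfn\min\big\{|\lambda|:\ \lambda\text{ is an eigenvalue of }M\big\}.
$$
This number lies between two more familiar measures of invertibility. If $s_n(M)$ is the smallest singular value of $M$, then
\begin{align}\label{sandwich}
s_n(M)\le\lambda_*(M)\le|\det M|^{1/n}.
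\end{align}

\smallskip

The two outer quantities were considered by Friedland and Giladi \cite{FG}. They assume that each diagonal entry of $T$ is real, has density at most $b$ and is independent of the other entries. Using only that the determinant is affine in each diagonal entry, they show that
\begin{align}\label{FG bound}
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le 2bnt
\end{align}
for all deterministic $A$, and they deduce a bound for $s_n(T)$ which involves $\E\|T\|$. Finer estimates for the values of multi-affine polynomials on the cube can be found in \cite{AFY}. For $s_n$, no estimate can be uniform in $A$. Indeed, if $A$ is $K$ times a nilpotent Jordan block and $T$ is diagonal with $\|T\|\le1$, then the corner entry of the inverse shows that $s_n(A+T)\le K^{1-n}$. So neither side of \eqref{sandwich} answers our question.

\smallskip

When $A+T$ is Hermitian, the answer is Wegner's estimate \cite{W}: under the same assumptions on the diagonal, every interval $I$ satisfies
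\begin{align}\label{Wegner}
\E N_{A+T}(I)\le b\,n\cdot\mathrm{length}(I).
\end{align}
A non-Hermitian counterpart of \eqref{Wegner} was obtained by Erd\H{o}s and Ji \cite{EJ} when all $n^2$ entries of $T$ are independent and continuous. Related results on eigenvalue gaps and condition numbers appear in \cite{BGKS,JSS}, and in \cite{SSZ} for noise on a sparse random set of entries. These works rest on lower bounds for small singular values, which, as we have just seen, diagonal noise does not provide.

\smallskip

The spectrum of a general matrix lives in the plane, and so we look for a bound in terms of the area $|B|$. Real diagonal entries cannot give one, since the spectrum may then be confined to a line. We therefore take complex entries with bounded planar densities. It turns out that a bound uniform in $A$ does hold, but its order is not the linear one of \eqref{Wegner}. As far as we know, this order had not been determined before, even for Gaussian entries.

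\begin{thm}\label{main thm}
Let $T$ be a complex $n\times n$ random matrix. Assume that each $T_{j,j}$ is independent of the family of all remaining entries, and has a density bounded by $b$ with respect to Lebesgue measure on $\CC$. Then for all deterministic $A\in\CC^{n\times n}$ and all Borel sets $B\subset\CC$,
$$
\E N_{A+T}(B)\le 33\,b\,n^{3/2}\,|B|.
$$
\end{thm}

The entries off the diagonal may depend on each other in any way, and the diagonal entries need not be identically distributed. Like \eqref{FG bound}, the theorem is not special to the determinant: it also holds for the zeros of $z\mapsto\operatorname{per}(A+T-zI)$. Both statements are cases of Theorem \ref{poly thm} below, which concerns the zeros of an arbitrary polynomial on a randomly translated line.

\smallskip

In particular, we obtain a small ball estimate for the middle term of \eqref{sandwich}, and a limit on how much of the spectrum a small set can capture.

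\begin{cor}\label{main cor}
Under the assumptions of Theorem \ref{main thm}, for all $t\ge0$ and $\alpha>0$,
\begin{align}\label{small ball}
\p\Big[\lambda_*(A+T)\le t\Big]\le 33\pi\, b\,n^{3/2}t^2,
\end{align}
and
\begin{align}\label{proportion}
\p\Big[N_{A+T}(B)\ge\alpha n\Big]\le\frac{33\,b\sqrt n\,|B|}{\alpha}.
\end{align}
\end{cor}

Thus a deterministic set of area much smaller than $1/(b\sqrt n)$ is unlikely to contain a fixed proportion of the eigenvalues. On the other hand, a set with area of this order can contain all of them.

\begin{thm}\label{sharp thm}
Let $n\ge2$, let $T$ be diagonal with i.i.d.\ entries in the closed unit disc, and let $A$ be three times the permutation matrix of an $n$-cycle. Then there is a deterministic compact set $B$ such that
$$
|B|\le\frac{300\pi}{\sqrt n}\qquad\text{and}\qquad\p\Big[N_{A+T}(B)=n\Big]\ge\frac12.
$$
Moreover, for every $0<t\le1/(6n)$ there is $z\in B$ with
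$$
\p\Big[\lambda_*(A-zI+T)\le t\Big]\ge\frac{n^{3/2}t^2}{600}.
$$
\end{thm}

For entries uniform on the unit disc we have $b=1/\pi$, and so $\E N_{A+T}(B)\ge bn^{3/2}|B|/600$. By scaling, Theorem \ref{main thm} is therefore optimal up to an absolute constant for all $b$ and $n\ge2$, and so is \eqref{small ball} for $t\le1/(6n\sqrt{\pi b})$. We leave open the correct order in \eqref{small ball} for larger $t$. The matrix in Theorem \ref{sharp thm} is the one-way model of Feinberg and Zee \cite{FZ}. That the eigenvalues of such models gather along curves is well known, see also \cite{GK}, and all we need is an estimate of the thickness of the curve.

\smallskip

Let us explain where the exponent comes from. The density of eigenvalues is, up to a constant, the sum of the entries of the averaged complex Hessian of $\log|\det|$ in the diagonal variables. This matrix is positive semidefinite, and the observation of \cite{FG} shows that its diagonal entries are $O(b)$. This gives a bound of order $bn^2$. For Gaussian entries, one gains a factor $\sqrt n$ by integrating by parts and using the orthogonality of independent centered variables. This is the mechanism of Imry and Ma \cite{IM} and of Aizenman and Wehr \cite{AW} for spin systems in a random field; see also \cite{C}. In general, however, integration by parts brings in the Fisher information, which is not controlled by $b$ and is infinite for the uniform distribution on a disc.

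Our main task is to gain the same factor without differentiating the densities. We expand in a basis adapted both to the law of a diagonal entry and to the law of the value of that entry which makes the matrix singular. The symmetry of the expansion then reduces the problem to an inequality in one complex variable, Proposition \ref{key prp}. The reduction is carried out in Section \ref{section main}, the inequality is proved in Section \ref{section key}, and Section \ref{section cyclic} contains the proof of Theorem \ref{sharp thm}.

\section{Proof of Theorem \ref{main thm}}\label{section main}

We begin with notation. Unless stated otherwise, integrals are over $\CC$ with respect to Lebesgue measure. The operators $\nabla$ and $\Delta$ are Euclidean, and $\partial,\bar\partial$ are the Wirtinger derivatives, so that $\Delta=4\partial\bar\partial$. Let $\Sp=\CC\cup\{\infty\}$ be the Riemann sphere, with the round metric whose area density is
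$$
\omega(s)\dfn\frac1{\pi(1+|s|^2)^2}.
$$
By conformal invariance, $\int|\nabla\ph|^2$ is the Dirichlet integral of $\ph$ on $\Sp$, the Laplace--Beltrami operator is $\omega^{-1}\Delta$, and $\int\nabla\ph\cdot\nabla\psi=-\int\ph\,\Delta\psi$ for $\ph,\psi\in C^\infty(\Sp)$. All Euclidean derivatives of a function in $C^\infty(\Sp^n)$ are bounded on $\CC^n$. Function spaces are real unless the context requires otherwise. We call a probability density $f$ on $\CC$ \emph{regular} if $f/\omega$ extends to a smooth, strictly positive function on $\Sp$.

\smallskip

The following finite dimensional form of a classical fact on symmetrizable operators (see \cite{L}) will be used twice.

\begin{lem}\label{sym lem}
If $H$ is a real symmetric matrix and $D$ is a diagonal matrix with positive diagonal entries, then $\|D^{1/2}HD^{1/2}\|\le\|DH\|$.
\end{lem}

\begin{proof}
The matrix $D^{1/2}HD^{1/2}$ is symmetric, so its norm equals its spectral radius, and it is similar to $DH$.
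\end{proof}

Next, we associate a basis with every pair $(f,h)$ of regular densities. The quadratic form $\int(\Delta\ph)^2/h+\int\ph^2f$ defines an equivalent Hilbert norm on the Sobolev space $H^2(\Sp)$, which embeds compactly and densely in $L^2(f)$. Also, $\Delta\ph=0$ on $\Sp$ only for constant $\ph$. By the spectral theorem, there are an orthonormal basis $1,e_1,e_2,\dots$ of $L^2(f)$ and numbers $\mu_m>0$ such that
$$
\int\frac{\Delta\ph\,\Delta e_m}{h}=\mu_m^2\int\ph\,e_mf,\qquad\ph\in H^2(\Sp),
$$
and the expansion of any $\ph\in H^2(\Sp)$ in this basis converges in $H^2(\Sp)$. The functions $e_m$ are smooth on $\Sp$ by elliptic regularity. It follows that the functions
$$
\eta_m\dfn\frac{\Delta e_m}{\mu_mh},\qquad m\ge1,
$$
are smooth on $\Sp$, are orthonormal in $L^2(h)$, and satisfy
\begin{align}\label{transfer}
\mu_m\int\ph\,e_mf=\int\eta_m\,\Delta\ph,\qquad\ph\in C^\infty(\Sp).
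\end{align}
Finally, let
$$
d_m\dfn\int(\partial e_m)f.
$$
Since $\int f^2<\infty$, the functional $\ph\mapsto\int(\partial\ph)f$ is continuous on $H^2(\Sp)$. Hence, for every smooth real or complex valued $\ph$ on $\Sp$,
\begin{align}\label{expansion}
\int(\partial\ph)f=\sum_{m\ge1}d_m\int\ph\,e_mf,\qquad
\int(\bar\partial\ph)f=\sum_{m\ge1}\overline{d_m}\int\ph\,e_mf.
\end{align}

The next estimate is proved in Section \ref{section key}. Its point is that the right side depends neither on $h$ nor on the smoothness of $f$.

\begin{prp}\label{key prp}
If $f$ and $h$ are regular densities and $f\le b$, then
$$
\sum_{m\ge1}\frac{|d_m|^2}{\mu_m}\le8b.
$$
\end{prp}

We use it to prove the following more general form of Theorem \ref{main thm}.

\begin{thm}\label{poly thm}
Let $p$ be a nonzero polynomial on $\CC^n$, of degree at most $r\ge1$ in each variable. Let $X=(X_1,\dots,X_n)$ have independent coordinates, where $X_j$ has a density $f_j\le b_j$ on $\CC$. Then for all $\xi\in\CC^n$ and all Borel sets $B\subset\CC$, the expected number of zeros of $z\mapsto p(X+z\xi)$ in $B$, counted with multiplicity, is at most $\kappa|B|$, where
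$$
\kappa\dfn r\big(1+32\sqrt n\big)\sum_{j=1}^nb_j|\xi_j|^2.
$$
\end{thm}

\begin{proof}
Fix $\e>0$, and define
$$
u(x)=\frac12\log\Big(|p(x)|^2+\e\prod_{j=1}^n(1+|x_j|^2)^r\Big),\qquad
u_0(x)=u(x)-\frac r2\sum_{j=1}^n\log(1+|x_j|^2).
$$
Replacing $x_j$ by $1/x_j$ turns $u_0$ into a function of the same form, with $x_j^rp(\dots,1/x_j,\dots)$ in place of $p$. Thus $u_0\in C^\infty(\Sp^n)$. We first assume that all the $f_j$ are regular, and prove that
\begin{align}\label{Levi}
\frac2\pi\sum_{j,k=1}^n\xi_j\overline{\xi_k}\;\E\,\partial_j\bar\partial_ku(X)\le\kappa.
\end{align}

\smallskip

\emph{The diagonal terms.} Let
\begin{align}\label{def K}
K_j(x)\dfn\frac{\Delta_ju(x)}{2\pi r}=\omega(x_j)+\frac{\Delta_ju_0(x)}{2\pi r}.
\end{align}
The function $K_j(x)/\omega(x_j)$ is smooth on $\Sp^n$, and $K_j$ has integral one in the variable $x_j$. With the other variables fixed in $\CC$, we can write $u=\log\|\Phi(x_j)\|$, where $\Phi$ is a vector of polynomials that has nonzero multiples of $1$ and of $x_j$ among its coordinates. Therefore
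$$
\Delta_ju=2\,\frac{\|\Phi\|^2\|\Phi'\|^2-|\langle\Phi',\Phi\rangle|^2}{\|\Phi\|^4}>0.
$$
The same computation in the coordinate $1/x_j$ shows that $K_j/\omega(x_j)$ is positive at $x_j=\infty$. Write $X^{j,s}$ for the vector $X$ with its $j$-th coordinate replaced by $s$. We conclude that $s\mapsto K_j(X^{j,s})$ is a probability density, and that
$$
h_j(s)\dfn\E K_j(X^{j,s})
$$
is a regular density. In particular,
\begin{align}\label{diag}
\frac2\pi\,\E\,\partial_j\bar\partial_ju(X)=r\int f_jh_j\le rb_j.
\end{align}

\smallskip

\emph{The off-diagonal terms.} Let $e_{j,m}$, $\eta_{j,m}$, $\mu_{j,m}$, $d_{j,m}$ be the objects associated with the pair $(f_j,h_j)$. Fix positive integers $M_1,\dots,M_n$. The matrices below are indexed by the pairs $(j,m)$ with $1\le j\le n$ and $1\le m\le M_j$. Let $D$ be the diagonal matrix with entries $\mu_{j,m}$, and let $H$ be the real symmetric matrix
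$$
H_{(j,m),(k,l)}=
\begin{cases}
\E\big[u_0(X)\,e_{j,m}(X_j)\,e_{k,l}(X_k)\big] & j\ne k,\\
0 & j=k.
\end{cases}
$$
Define the random variables
$$
Y_{j,m}\dfn\int\eta_{j,m}(s)\,K_j(X^{j,s})\,ds.
$$
We claim that for all pairs of indices,
\begin{align}\label{DH}
(DH)_{(j,m),(k,l)}=2\pi r\,\E\big[Y_{j,m}\,e_{k,l}(X_k)\big].
\end{align}
Indeed, by \eqref{transfer} and \eqref{def K},
$$
\mu_{j,m}\int u_0(X^{j,s})\,e_{j,m}(s)f_j(s)\,ds=2\pi r\Big(Y_{j,m}-\int\eta_{j,m}\,\omega\Big).
$$
For $k\neq j$, multiply by the centered variable $e_{k,l}(X_k)$ and take expectations. For $k=j$, both sides of \eqref{DH} vanish, because $Y_{j,m}$ does not depend on $X_j$.

\smallskip

Let $\alpha=(\alpha_{j,m})$ and $\beta=(\beta_{k,l})$ be real vectors. For each $j$, Jensen's inequality and the orthonormality of the $\eta_{j,m}$ in $L^2(h_j)$ give
$$
\E\Big(\sum_m\alpha_{j,m}Y_{j,m}\Big)^2\le\int\Big(\sum_m\alpha_{j,m}\eta_{j,m}\Big)^2h_j=\sum_m\alpha_{j,m}^2.
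$$
By the triangle inequality, the $L^2$ norm of $\sum_{j,m}\alpha_{j,m}Y_{j,m}$ is at most $\sqrt n\,\|\alpha\|_2$. By independence, the whole family $\{e_{k,l}(X_k)\}_{k,l}$ is orthonormal, so the $L^2$ norm of $\sum_{k,l}\beta_{k,l}e_{k,l}(X_k)$ equals $\|\beta\|_2$. Thus \eqref{DH} implies that $\|DH\|\le2\pi r\sqrt n$, and by Lemma \ref{sym lem},
$$
\|D^{1/2}HD^{1/2}\|\le2\pi r\sqrt n.
$$
We evaluate the Hermitian form of this matrix at the vector with coordinates $\xi_jd_{j,m}\mu_{j,m}^{-1/2}$. By Proposition \ref{key prp},
\begin{align}\label{truncated}
\bigg|\sum_{j\ne k}\xi_j\overline{\xi_k}\sum_{m\le M_j}\sum_{l\le M_k}H_{(j,m),(k,l)}\,d_{j,m}\overline{d_{k,l}}\bigg|\le16\pi r\sqrt n\sum_{j=1}^nb_j|\xi_j|^2.
\end{align}

\smallskip

Now let $M_1\to\infty$, then $M_2\to\infty$, and so on. For $j\ne k$, the function obtained from $u_0$ by averaging over all the variables other than $x_j,x_k$ is smooth on $\Sp^2$, and the numbers $H_{(j,m),(k,l)}$ are its coefficients with respect to the products $e_{j,m}e_{k,l}$. Applying \eqref{expansion} in one variable and then in the other, we see that the double sum over $m,l$ in \eqref{truncated} converges to
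$$
\E\,\partial_j\bar\partial_ku_0(X)=\E\,\partial_j\bar\partial_ku(X).
$$
Multiplying \eqref{truncated} by $2/\pi$ and adding the diagonal terms \eqref{diag}, we obtain \eqref{Levi}.

\smallskip

\emph{Removing the regularizations.} Translates of regular densities are regular, so \eqref{Levi} also holds with $X+z\xi$ in place of $X$, for every $z\in\CC$. Its left side is then $\frac1{2\pi}\E\,\Delta_z[u(X+z\xi)]$. Hence, for every smooth compactly supported $\chi\ge0$ on $\CC$,
\begin{align}\label{tested}
\E\bigg[\frac1{2\pi}\int\chi(z)\,\Delta_z\big[u(X+z\xi)\big]\,dz\bigg]\le\kappa\int\chi.
\end{align}
For fixed $\e$, the expression in the large brackets is a bounded function of $X$. Any density bounded by $b_j$ is an $L^1$ limit of regular densities bounded by $b_j+o(1)$: truncate it, mollify, add a small multiple of $\omega$ and normalize. So \eqref{tested} holds without the regularity assumption.

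The expression in the large brackets is also nonnegative, since $z\mapsto u(X+z\xi)$ is the logarithm of the norm of a vector of polynomials, and so is subharmonic. Almost surely $p(X)\ne0$, and then, as $\e\downarrow0$, this function decreases to $\log|p(X+z\xi)|$ and converges to it in $L^1_{\mathrm{loc}}(\CC)$. The Laplacian of the limit is $2\pi$ times the counting measure of the zeros. By Fatou's lemma,
$$
\E\sum_{z:\ p(X+z\xi)=0}\chi(z)\le\kappa\int\chi,
$$
where zeros are repeated according to multiplicity. Since $\chi$ was arbitrary, the expected counting measure is at most $\kappa$ times Lebesgue measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}]
Let $X_j=T_{j,j}$, and let $T'$ be the off-diagonal part of $T$. Applying the independence assumption to one diagonal entry at a time shows that $X_1,\dots,X_n,T'$ are jointly independent. We may therefore condition on $T'$. The polynomial
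$$
p(x)=\det\big(A+T'+\operatorname{diag}(x_1,\dots,x_n)\big)
$$
is affine in each variable, and it is nonzero because the coefficient of $x_1\cdots x_n$ is one. For $\xi=(-1,\dots,-1)$ we have $p(X+z\xi)=\det(A+T-zI)$. By Theorem \ref{poly thm} with $r=1$,
$$
\E N_{A+T}(B)\le\big(1+32\sqrt n\big)nb\,|B|\le33\,b\,n^{3/2}|B|.
$$
The same argument applies to the permanent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{main cor}]
Both bounds follow from Theorem \ref{main thm} and Markov's inequality. For \eqref{small ball}, take $B=\{|z|\le t\}$.
\end{proof}

\section{Proof of Proposition \ref{key prp}}\label{section key}

Throughout this section, $f\le b$ and $h$ are regular densities, and $e_m,\eta_m,\mu_m$ are associated with the pair $(f,h)$. For real numbers $a_1,\dots,a_M$, write
\begin{align}\label{def phi}
\ph=\sum_{m=1}^Ma_me_m,\qquad\mathcal E=\sum_{m=1}^M\mu_ma_m^2.
\end{align}
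When $h=f$, the number $\mathcal E$ is just the Dirichlet integral of $\ph$. We show that for general $h$ it still controls the Dirichlet integral outside a set of small $f$-measure.

\begin{lem}\label{good set}
For every $\tau\in(0,1)$ there is a measurable set $G\subset\CC$ such that
$$
\int_Gf\ge1-\tau\qquad\text{and}\qquad\int_G|\nabla\ph|^2\le\frac{\mathcal E}{\sqrt\tau}.
$$
\end{lem}

The idea is to spread the measure $\tau h$ until it fits below $f$. This is partial balayage \cite{GS}, and equation \eqref{obstacle} below is a penalized form of the obstacle problem which defines it. It serves here in place of a Calder\'on--Zygmund decomposition; an obstacle problem is used for such a purpose in \cite{OSS}.

\begin{proof}
Fix $\delta>0$. We first find $w\in C^\infty(\Sp)$ such that
\begin{align}\label{obstacle}
w\ge0,\qquad-\Delta w+\frac{w}{w+\delta}\,f=\tau h.
\end{align}
Let $F(y)=\int_0^{y_+}\frac{s}{s+\delta}\,ds$ for real $y$. This function is convex, Lipschitz and continuously differentiable. Consider the convex continuous functional
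$$
J(w)=\frac12\int|\nabla w|^2+\int F(w)f-\tau\int wh
$$
on $H^1(\Sp)$. Fix $\tau'\in(\tau,1)$. Then $F(y)\ge\tau'y_+-C$, where $C$ denotes constants independent of $y$ and $w$. With $\overline w=\int w\,\omega$, the Poincar\'e inequality on $\Sp$ gives
$$
J(w)\ge\frac12\|\nabla w\|_2^2-C\|\nabla w\|_2+\tau'\,\overline w_+-\tau\,\overline w-C.
$$
So $J$ is coercive and has a minimizer $w$, which is a weak solution of $-\Delta w+F'(w)f=\tau h$. Testing this equation against $w_-=\max(-w,0)$ gives $-\|\nabla w_-\|_2^2=\tau\int w_-h$, and so $w\ge0$. By elliptic regularity $w$ is smooth, which proves \eqref{obstacle}.

Define
$$
V=\frac f{w+\delta},\qquad\theta=\frac\delta{w+\delta}.
$$
Then $0<\theta\le1$ and $V=\theta f/\delta$. By \eqref{obstacle} and its integral over $\CC$,
\begin{align}\label{V facts}
\tau h=Vw-\Delta w,\qquad0\le Vw\le f,\qquad\int\theta f=1-\tau.
\end{align}

\smallskip

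Since $V/\omega$ is smooth and positive on $\Sp$, for every $g\in C^\infty(\Sp)$ there is a unique $\psi\in C^\infty(\Sp)$ with
\begin{align}\label{def P}
-\Delta\psi=V(g-\psi).
\end{align}
It depends linearly on $g$, and we denote it by $Pg$. Using \eqref{V facts}, \eqref{def P} and $\Delta(\psi^2)\ge2\psi\Delta\psi$, we get
\begin{align*}
\tau\int\psi^2h&=\int Vw\,\psi^2-\int w\,\Delta(\psi^2)\\
&\le\int Vw\,\big(\psi^2+2\psi(g-\psi)\big)\le\int Vw\,g^2\le\int g^2f.
\end{align*}
In other words,
\begin{align}\label{P bound}
\|Pg\|_{L^2(h)}\le\tau^{-1/2}\|g\|_{L^2(f)}.
\end{align}

\smallskip

Next, consider the bilinear form $Q(g_1,g_2)=\int\nabla Pg_1\cdot\nabla g_2$. Writing $g_2=Pg_2+(g_2-Pg_2)$ and using \eqref{def P}, we have
\begin{align}\label{Q sym}
Q(g_1,g_2)=\int\nabla Pg_1\cdot\nabla Pg_2+\int V(g_1-Pg_1)(g_2-Pg_2),
\end{align}
so $Q$ is symmetric. On the other hand, by the definition of $\eta_l$,
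$$
\frac1{\mu_l}\,Q(e_m,e_l)=-\frac1{\mu_l}\int Pe_m\,\Delta e_l=-\int(Pe_m)\,\eta_l\,h.
$$
The $e_m$ are orthonormal in $L^2(f)$ and the $\eta_l$ are orthonormal in $L^2(h)$. So by \eqref{P bound}, the $M\times M$ matrix with these entries has norm at most $\tau^{-1/2}$. Apply Lemma \ref{sym lem} to the symmetric matrix $(Q(e_m,e_l))_{l,m\le M}$ and to $D=\operatorname{diag}(1/\mu_l)$, and evaluate the resulting quadratic form at the vector $(\sqrt{\mu_m}\,a_m)_{m\le M}$. This gives $Q(\ph,\ph)\le\mathcal E/\sqrt\tau$.

\smallskip

We now let $\delta$ vary, and write $\psi_\delta$ for $P\ph$ and $\theta_\delta$ for $\theta$. Note that $\ph$ and $\mathcal E$ do not depend on $\delta$. By \eqref{Q sym},
\begin{align}\label{energy}
\int|\nabla\psi_\delta|^2+\frac1\delta\int\theta_\delta\,(\ph-\psi_\delta)^2f\le\frac{\mathcal E}{\sqrt\tau}.
\end{align}
By \eqref{P bound} and \eqref{energy}, the functions $\psi_\delta$ are bounded in $H^1(\Sp)$. Along a sequence $\delta\to0$, they converge to some $\psi$ weakly in $H^1(\Sp)$ and strongly in $L^2(f)$, while $\theta_\delta$ converges weak-$*$ in $L^\infty$ to some $\theta_0$. We have $0\le\theta_0\le1$ and $\int\theta_0f=1-\tau$, and \eqref{energy} implies that
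$$
\int|\nabla\psi|^2\le\frac{\mathcal E}{\sqrt\tau},\qquad\int\theta_0\,(\ph-\psi)^2f=0.
$$
Let $G=\{\theta_0>0\}$. Then $\int_Gf\ge1-\tau$, and $\ph=\psi$ almost everywhere on $G$. The gradient of a Sobolev function vanishes almost everywhere on its zero set \cite[Lemma 7.7]{GT}. Hence $\nabla\ph=\nabla\psi$ almost everywhere on $G$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key prp}]
Let $\ph$ and $\mathcal E$ be as in \eqref{def phi}. For $k\ge1$, let $G_k$ be the set given by Lemma \ref{good set} with $\tau=16^{-k}$, and let $G_k'=G_k\setminus\bigcup_{l<k}G_l$. The sets $G_k'$ partition $\CC$ up to a null set, and $\int_{G_k'}f\le16^{1-k}$. By the Cauchy--Schwarz inequality and the bound $f\le b$,
$$
\int|\nabla\ph|\,f\le\sum_{k\ge1}\Big(\int_{G_k'}f^2\Big)^{1/2}\Big(\int_{G_k}|\nabla\ph|^2\Big)^{1/2}
\le\sum_{k\ge1}\big(16^{1-k}b\big)^{1/2}\big(4^k\mathcal E\big)^{1/2}=4\sqrt{b\,\mathcal E}.
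$$
Let $\gamma_m$ be either one of the two real coordinates of the vector $\int(\nabla e_m)f$, the same one for all $m$. Choose $a_m=\gamma_m/\mu_m$. Then
$$
\mathcal E=\sum_{m\le M}\frac{\gamma_m^2}{\mu_m}=\sum_{m\le M}a_m\gamma_m\le\int|\nabla\ph|\,f\le4\sqrt{b\,\mathcal E},
$$
and so $\sum_{m\le M}\gamma_m^2/\mu_m\le16b$. Since $e_m$ is real, $|d_m|^2=\frac14\big|\int(\nabla e_m)f\big|^2$. Adding the estimates for the two coordinates and letting $M\to\infty$ completes the proof.
\end{proof}

\section{The case of the cyclic shift}\label{section cyclic}

It remains to show that the exponent $3/2$ is attained. We use the following elementary fact. If $|x|\le1<\rho$, then $1/(\rho-x)$ lies in the disc which has the segment $[\frac1{\rho+1},\frac1{\rho-1}]$ as a diameter. After a rotation, this gives
\begin{align}\label{radial}
\operatorname{Re}\frac{z/|z|}{z-x}\ge\frac1{|z|+1},\qquad|x|\le1<|z|.
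\end{align}
The left side is the radial derivative of $z\mapsto\log|z-x|$.

\begin{proof}[Proof of Theorem \ref{sharp thm}]
Write $X_j=T_{j,j}$. Then $\det(zI-A-T)=\prod_j(z-X_j)-3^n$, so the eigenvalues are the solutions of
\begin{align}\label{char}
\prod_{j=1}^n(\lambda-X_j)=3^n.
\end{align}
In particular, they satisfy $2\le|\lambda|\le4$. Let $U(z)=\E\log|z-X_1|$, and define
$$
B=\Big\{z:\ \frac32\le|z|\le\frac92,\quad|U(z)-\log3|\le\frac3{\sqrt n}\Big\}.
$$
By \eqref{radial}, the radial derivative of $U$ is at least $2/11$ in this annulus. So $B$ meets every ray from the origin in a set of length at most $33/\sqrt n$, and
$$
|B|\le2\pi\cdot\frac92\cdot\frac{33}{\sqrt n}<\frac{300\pi}{\sqrt n}.
$$

\smallskip

Expanding the logarithm in powers of $1/z$, we have for all $|z|\ge2$
$$
\Big|\sum_{j=1}^n\log|z-X_j|-nU(z)\Big|\le W\dfn\sum_{m\ge1}\frac1{m2^m}\Big|\sum_{j=1}^n\big(X_j^m-\E X_j^m\big)\Big|.
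$$
Each of the inner sums has second absolute moment at most $n$, so $\E W\le\sqrt n$. Hence the event $\Omega=\{W\le2\sqrt n\}$ has probability at least $1/2$. On $\Omega$, by \eqref{char}, every eigenvalue satisfies $|U(\lambda)-\log3|\le2/\sqrt n$. Since $|\nabla U(z)|\le2$ for $|z|\ge3/2$, on $\Omega$ the closed discs of radius $1/(6n)$ around the eigenvalues are contained in $B$. This proves the first assertion.

\smallskip

For the second, we check that these are $n$ disjoint discs. Let $\lambda$ be an eigenvalue, and put $\sigma=\sum_j(\lambda-X_j)^{-1}$. By \eqref{radial} and the bound $|\lambda-X_j|\ge1$, we have $n/5\le|\sigma|\le n$. In particular, $\lambda$ is a simple root of \eqref{char}. For $0<|\zeta|\le1/(3n)$, let
$$
L=\sum_{j=1}^n\log\Big(1+\frac\zeta{\lambda-X_j}\Big),
$$
with the principal branch of the logarithm. Since $|\zeta|\le1/6$, we have $|L-\zeta\sigma|\le n|\zeta|^2\le n|\zeta|/6$, and so $0<|L|<2\pi$. Therefore $\prod_j(\lambda+\zeta-X_j)=3^ne^L\ne3^n$. That is, distinct eigenvalues are more than $1/(3n)$ apart.

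\smallskip

Thus, for $0<t\le1/(6n)$, on $\Omega$ the set of points of $B$ within distance $t$ of the spectrum has area $n\pi t^2$. By Fubini's theorem,
$$
\int_B\p\Big[\lambda_*(A-zI+T)\le t\Big]\,dz\ge\frac{n\pi t^2}2.
$$
Since $|B|<300\pi/\sqrt n$, the integrand is at least $n^{3/2}t^2/600$ at some point of $B$.
\end{proof}

\end{document}
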